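# On Margins, Variance and Spectra in PAC-Bayes Derandomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a PAC-Bayes bound can be derandomised through margins whenever the randomised predictions have small variance on average over the data. The method of Biggs and Guedj (2022) needs concentration at every input and pays the failure probability additively. In ours, the approximation error appears only under a square root, multiplied by $\mathrm{KL}/m$. For linear prediction this gives a margin bound, computable from the Gram matrix, in which an integrated effective dimension replaces $(R/\gamma)^2\log m$. Up to a universal constant the bound is never worse than the worst-case-optimal one of Larsen and Schalburg (2025a). It is polynomially smaller for polynomially decaying spectra, and it applies to unbounded data. When no radius is imposed, we prove a matching lower bound for every spectrum whose third eigenvalue is at least $32\gamma^2$.

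## 1 INTRODUCTION

PAC-Bayesian bounds (McAllester, 1999; Catoni, 2007) certify randomised predictors, whereas the predictors we deploy are usually deterministic. Margins connect the two. If a predictor is confident on the training set, a noisy version of it makes nearly the same decisions, and a guarantee for this proxy can be transferred back (Langford and Shawe-Taylor, 2003).

Biggs and Guedj (2022, Theorem 1) turned this argument into a general theorem. Suppose that at every input, the proxy's margin is within $\gamma/2$ of the target's, except with probability $\epsilon$ on each side. Then, with $K$ the proxy's KL divergence from the prior plus a confidence term,
$$L\le \hat L_\gamma+2\epsilon+O\Big(\sqrt{(\hat L_\gamma+\epsilon)K/m}+K/m\Big).\tag{1}$$
They take $\epsilon=1/m$. For linear prediction on a ball of radius $R$ this gives $K\approx(R/\gamma)^2\log m$ (their Theorem 3).

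Larsen and Schalburg (2025a) have since replaced $\log m$ by $\log(e/\hat L_\gamma)$ under the square root. Their rate is optimal among bounds that see the inputs only through $R$. It is attained by data spread over many nearly orthogonal directions, and can be far too pessimistic for kernel features, whose spectra usually decay. Using this decay calls for proxies that are accurate where the data lie but possibly very noisy elsewhere. Such proxies are excluded by (1).

**Contributions and structure.** Section 2 proves a derandomisation theorem that needs only an averaged second moment and has no additive approximation term. In particular it deletes the $2\epsilon$ from (1) for deterministic predictors. Its consequences are as follows.

- **Section 3:** a fully empirical spectral margin bound for linear prediction (Theorem 2). It contains the Larsen–Schalburg, trace and dimension bounds as special cases, and removes the logarithms from the bound of Sabato et al. (2013). Theorem 3 gives matching lower bounds.
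- **Section 4:** the extension to partially derandomised predictors.

Earlier work is discussed alongside the results it concerns.

**Notation.** The sample $S=(z_1,\dots,z_m)$ is i.i.d. from $\mathcal D$ on $\mathcal Z$, and $\mathbb E_{\mathcal D},\mathbb E_S$ denote population and sample averages. A *score* is a function $f:\mathcal Z\to\mathbb R$; a binary predictor $F$ has score $yF(x)$. We write
$$L(f)=\mathbb E_{\mathcal D}\mathbf 1\{f\le0\},\qquad \hat L_\gamma(f)=\mathbb E_S\mathbf 1\{f\le\gamma\}.$$
Distributions on scores may be specified through parameters, in which case KL divergences are computed on the parameters. Each posterior $P$ is assumed to have $\mathbb E_{g\sim P}\,g(z)^2<\infty$ for all $z$, and its mean is $f_P$. The letters $c,C$ denote positive universal constants that may change between lines. As usual, suprema and selections are assumed measurable.

## 2 PAC-BAYES FOR AVERAGES

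**Technical overview.** Draw one score $g\sim P$. Rather than hoping that $g$ is close to $f_P$, we add a correction that brings it within $\gamma/3$ of $f_P$ *at every point, with certainty*. The correction is itself a $P$-average, and it involves only large fluctuations of $P$. We use one change of measure for $g$, and a contraction followed by a second change of measure for the correction.

**Related work.** Contraction was applied to KL-constrained averages by Meir and Zhang (2003) and Kakade et al. (2008). Yang et al. (2019) derive PAC-Bayes bounds from shifted Rademacher processes. Larsen and Schalburg (2025a,b) use contraction to control the difference between a predictor and its random discretisation, and Lemire Paquin et al. (2026) treat a similar difference for smooth losses. Daniely and Granot (2019) obtain bounds with a $\log m$ factor from unbiased encodings whose variance is bounded at every input. Our additions are the soft-thresholded correction and the resulting dependence on an averaged, truncated variance.

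### 2.1 A surrogate for the loss of the mean

**Definition 1.** The *dispersion* of $P$ at margin $\gamma$ is
$$v_P(z)=\mathbb E_{g,g'\sim P}\Big(\frac{3|g(z)-g'(z)|}{\gamma}-1\Big)_+^2,$$
where $g,g'$ are independent. We set $V(P)=\mathbb E_{\mathcal D}v_P+\mathbb E_Sv_P$.

In this subsection we rescale scores so that $\gamma=3$. Let $s(a)=\operatorname{sign}(a)(|a|-1)_+$ and $\phi(a)=\min\{1,(2-a)_+\}$, and define
$$u_{g,P}(z)=\mathbb E_{g'\sim P}\,s\big(g'(z)-g(z)\big),\qquad \ell_P(z)=\mathbb E_{g\sim P}\,\phi\big(g(z)+u_{g,P}(z)\big).$$

**Lemma 1.** *Pointwise, $\mathbf 1\{f_P\le0\}\le\ell_P\le\mathbf 1\{f_P<3\}$ and $\mathbb E_{g\sim P}\,\phi(g)^2\le2\ell_P+2v_P$.*

*Proof.* Since $|s(a)-a|\le1$, every $g$ satisfies $|g+u_{g,P}-f_P|\le1$. This gives the first claim. For the second, square $\phi(g)\le\phi(g+u_{g,P})+|u_{g,P}|$. Then use $\phi^2\le\phi$ and Jensen's inequality $\mathbb E_gu_{g,P}^2\le v_P$. ∎

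**Lemma 2.** *Fix $m$ pairs $(z_i,z_i')$, a prior $P_0$ that may depend on them, and $\alpha>0$. Swap each pair independently with probability $1/2$, obtaining samples $S,S'$. With $b_P=2\ell_P+3v_P$, the variable*
$$W=\sup_P\Big\{\frac{\alpha m}2(\mathbb E_{S'}-\mathbb E_S)\ell_P-\frac{\alpha^2m}2(\mathbb E_{S'}+\mathbb E_S)b_P-\frac32\mathrm{KL}(P,P_0)\Big\}$$
*satisfies $\mathbb Ee^W\le1$.*

*Proof.* Let $\xi_i$ be independent uniform signs. We use the contraction principle (Ledoux and Talagrand, 1991) in the following form. If each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then
$$\mathbb E\sup_te^{a_t+\sum_i\xi_i\varphi_i(u_{t,i})}\le\mathbb E\sup_te^{a_t+\sum_i\xi_iu_{t,i}}.\tag{2}$$
By conditioning it suffices to check one coordinate, with a finite right side. Write $\sup_te^{a_t\pm u_t}=Me^{\pm r}$. Then $e^{a_t}\le Me^{-|u_t-r|}$, so $\sup_te^{a_t\pm\varphi(u_t)}\le Me^{\pm\varphi(r)}$. Since $\cosh\varphi(r)\le\cosh r$, (2) follows.

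For a fixed score $g$, write $g_i=g(z_i)$ and put
$$X(g)=2\alpha\sum_i\xi_i\phi(g_i)-2\alpha^2\sum_i\phi(g_i)^2,$$
$$Y_P(g)=2\alpha\sum_i\xi_i\big[\phi(g_i+u_{g,P}(z_i))-\phi(g_i)\big]-2\alpha^2\sum_i\mathbb E_{g'\sim P}\,s(g_i'-g_i)^2-\mathrm{KL}(P,P_0).$$
Let $Y=\sup_PY_P$. The inequality $\cosh a\le e^{a^2/2}$ gives $\mathbb E_\xi e^{X(g)}\le1$. By (2) and the Donsker–Varadhan inequality $\mathbb E_PH-\mathrm{KL}(P,P_0)\le\log\mathbb E_{P_0}e^H$,
$$\mathbb E_\xi e^{Y(g)}\le\mathbb E_\xi\,\mathbb E_{g'\sim P_0}\exp\sum_i\big(2\alpha\xi_is(g_i'-g_i)-2\alpha^2s(g_i'-g_i)^2\big)\le1.$$
By Cauchy–Schwarz, $\mathbb E_\xi e^{(X(g)+Y(g))/2}\le1$.

Lemma 1 and a second change of measure give, for every $P$,
$$\begin{aligned}\alpha\sum_i\xi_i\ell_P(z_i)-\alpha^2\sum_ib_P(z_i)-\tfrac32\mathrm{KL}(P,P_0)&\le\mathbb E_{g\sim P}\tfrac{X(g)+Y_P(g)}2-\mathrm{KL}(P,P_0)\\&\le\log\mathbb E_{g\sim P_0}e^{(X(g)+Y(g))/2}.\end{aligned}$$
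Hence the supremum $U(z,\xi)$ of the left side over $P$ satisfies $\mathbb Ee^{U}\le1$. Encoding the swaps by $\xi$, we have $W\le\frac12U(z',\xi)+\frac12U(z,-\xi)$. Convexity of the exponential finishes the proof. ∎

### 2.2 PAC-Bayes bounds with dispersion

**Theorem 1.** *Fix $\mathcal D$, a prior $P_0$ independent of $S$, $\gamma>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $P$.*

*(i) For fixed $\alpha\in(0,1/4]$,*
$$L(f_P)\le\hat L_\gamma(f_P)+\alpha\big(8\hat L_\gamma(f_P)+6V(P)\big)+\frac{6\,\mathrm{KL}(P,P_0)+4\log(1/\delta)}{\alpha m}.$$

*(ii) With $K=\mathrm{KL}(P,P_0)+\log(\log_2(4m)/\delta)$,*
$$L(f_P)\le\hat L_\gamma(f_P)+15\sqrt{\frac{(\hat L_\gamma(f_P)+V(P))\,K}m}+\frac{24K}m.$$

*Proof.* Apply Lemma 2 to $2m$ i.i.d. points, whose law is unchanged by swaps. Let $\bar W$ be $W$ with $\mathbb E_{S'}$ replaced by $\mathbb E_{\mathcal D}$. Jensen's inequality gives $\mathbb Ee^{\bar W}\le1$, so $\bar W\le\log(1/\delta)$ with probability at least $1-\delta$. On this event, $p=\mathbb E_{\mathcal D}\ell_P$ and $q=\mathbb E_S\ell_P$ satisfy
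$$(1-2\alpha)(p-q)\le\alpha(4q+3V)+\frac{3\,\mathrm{KL}(P,P_0)+2\log(1/\delta)}{\alpha m}.\tag{3}$$
Since $1-2\alpha\ge1/2$, Lemma 1 gives (i).

For (ii), take a union bound over $\alpha=2^{-j}$ with $2\le j\le\log_2(4m)$. With $\tau=\hat L_\gamma+V$, the gap $L-\hat L_\gamma$ is at most $8\alpha\tau+6K/(\alpha m)$ for every such $\alpha$. This expression is minimised at $\alpha_\star=\sqrt{3K/(4m\tau)}$.

We may assume $15\sqrt{\tau K/m}<1$, which implies $\alpha_\star\ge1/m$. If $\alpha_\star\le1/4$, a grid point lies within a factor $\sqrt2$ of it and gives at most $15\sqrt{\tau K/m}$. Otherwise $\alpha=1/4$ gives at most $7\sqrt{\tau K/m}+24K/m$. ∎

### 2.3 Bounding the dispersion

**Lemma 3.** *Always $v_P(z)\le18\operatorname{Var}_P(g(z))/\gamma^2$. If $g(z)-f_P(z)$ is $\sigma^2$-sub-Gaussian, then*
$$v_P(z)\le72(\sigma/\gamma)^2\exp\big(-\gamma^2/(36\sigma^2)\big).$$

*Proof.* Put $Z=3(g(z)-g'(z))/\gamma$. The first claim is $v_P(z)\le\mathbb EZ^2$. In the second case $Z$ is $\varsigma^2$-sub-Gaussian with $\varsigma^2=18\sigma^2/\gamma^2$, so
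$$v_P(z)\le\int_0^\infty4a\,e^{-(1+a)^2/2\varsigma^2}\,da\le4\varsigma^2e^{-1/2\varsigma^2}.\qquad∎$$

Thus a proxy may be heavy-tailed, with noise as large as the margin, and still certify its mean at rate $\sqrt{K/m}$.

### 2.4 Relation to approximate variation

Let $M(F,z)$ be the binary or multi-class margin of a predictor $F$, viewed as its score. Following Biggs and Guedj, let $\kappa(F;\gamma,\epsilon)$ be the infimum of $\mathrm{KL}(P,P_0)$ over distributions $P$ on predictors such that, for all $z$ and both signs,
$$\mathbb P_{G\sim P}\{\pm(M(G,z)-M(F,z))>\gamma/2\}\le\epsilon.$$

**Corollary 1.** *Fix $P_0,\gamma,\delta$. With probability at least $1-\delta$, for all $F$ and all $\epsilon\le1/4$,*
$$L(F)\le\hat L_\gamma(F)+C\sqrt{\frac{(\hat L_\gamma(F)+\epsilon)K}m}+\frac{CK}m,\qquad K=\kappa(F;\gamma,\epsilon)+\log\frac{2\log_2(4m)}\delta.$$

*Proof.* Let $h_G(z)=\mathbf 1\{M(G,z)\le\gamma/2\}$ and $\bar h=\mathbb E_Ph_G$. The random score $3/4-h_G$ has mean at most $0$ where $M(F,z)\le0$, and at least $1/2$ where $M(F,z)>\gamma$. Apply Theorem 1(ii) to it with margin $1/3$ and confidence $\delta/2$.

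Lemma 3 gives $v_P\le162\bar h$, and $\mathbb E_S\bar h\le\hat L_\gamma(F)+\epsilon$. Finally, Catoni's (2007) bound with parameter $1$ gives, with probability $1-\delta/2$ and for all $P$,
$$\mathbb E_{\mathcal D}\bar h\le2\,\mathbb E_S\bar h+2\big(\mathrm{KL}(P,P_0)+\log(2/\delta)\big)/m.$$
Substitute these estimates and take the infimum over $P$. ∎

## 3 SPECTRAL BOUND FOR LINEAR PREDICTION

Let $x$ lie in a separable Hilbert space with $\|x\|\le R$, where **$R=\infty$ is allowed**. We identify $w$ with the score $y\langle w,x\rangle$. Write $\hat\Sigma=\mathbb E_S\,x\otimes x$, whose non-zero eigenvalues are those of the Gram matrix divided by $m$. When $\mathbb E\|x\|^2<\infty$, write $\Sigma=\mathbb E_{\mathcal D}\,x\otimes x$.

**Definition 2.** For a positive trace-class operator $A$, let $d_A(\beta)=\operatorname{tr}A(A+\beta I)^{-1}$ be its effective dimension. For $\tau\in(0,1]$, its *integrated effective dimension* is
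$$\Delta(A;\gamma,\tau)=\int_\tau^e\min\Big\{\frac{R^2}{\gamma^2},\,d_A(\gamma^2r)\Big\}\frac{dr}r.$$

The map $A\mapsto d_A(\beta)$ is monotone and concave, being the trace of an increasing concave function. It is subadditive because $(A+B+\beta I)^{-1}\preceq(A+\beta I)^{-1}$. All three properties pass to $\Delta$, which is also non-increasing in $\gamma$ and $\tau$.

**Theorem 2.** *For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\|w\|\le1$, all $\gamma>0$ and all $\tau\in(0,1]$ with $\tau\ge\hat L_\gamma(w)$,*
$$L(w)\le\hat L_\gamma(w)+C\Big(\sqrt{\frac{\tau K}m}+\frac Km\Big),\qquad K=\Delta(\hat\Sigma;\gamma,\tau)+\log\frac e{\tau\delta}.$$
*The same holds with $\Sigma$ in place of $\hat\Sigma$.*

The proxies come from the next lemma, proved in Appendix A.

**Lemma 4.** *Let $x_1,\dots,x_n$, with $n\le2m$, have norm at most $R$. Let $A=\frac1m\sum_ix_i\otimes x_i$ and $t\ge\max\{1,\Delta(A;\gamma,\tau)\}$. There is a prior $P_0$ on scores over $\{1,\dots,n\}$ such that each $\|w\|\le1$ has a posterior $P$ satisfying:*

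1. *$f_P(i)\le0$ if $\langle w,x_i\rangle\le0$, and $f_P(i)\ge3$ if $\langle w,x_i\rangle\ge\gamma$;*
2. *$\mathrm{KL}(P,P_0)\le Ct$;*
3. *$\frac1m\sum_iv_P(i)\le C\tau$, with dispersion measured at margin $3$.*

*Proof of Theorem 2.* Replace $x$ by $yx$, which changes neither $\hat\Sigma$ nor $\Sigma$.

*Step 1: fixed parameters.* Fix $\gamma$, $\tau$, $t\ge1$ and $\eta\in(0,1/2]$ such that $\mathcal A=\{S:\Delta(\hat\Sigma;\gamma,\tau)\le t\}$ has probability at least $\eta$. Put $K'=t+\log(1/\eta)$. We claim that with probability at least $1-6\eta$,
$$L(w)\le\hat L_\gamma(w)+C\big(\sqrt{\tau K'/m}+K'/m\big)\quad\text{whenever }\|w\|\le1,\ \hat L_\gamma(w)\le\tau.\tag{4}$$

We build a prior from a double sample, as in Catoni (2007). Let $h(S)$ be the minimum, over $S^1,S^2\in\mathcal A$, of the number of indices $i$ with $z_i\notin\{z_i^1,z_i^2\}$. Talagrand (1995, Theorem 3.1.1) shows that
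$$\mathbb P\{h(S)\ge r\}\le2^{-r}\,\mathbb P(\mathcal A)^{-2}.$$
Take $r=\lceil3\log_2(1/\eta)\rceil$ and draw two independent samples. With probability at least $1-2\eta$, we can delete at most $2r$ of the $2m$ points so that the operator $A$ of the rest is dominated by the sum of four empirical operators of samples in $\mathcal A$. Then $\Delta(A;\gamma,\tau)\le4t$.

Treat the $2m$ positions as distinct points. Apply Lemma 4 to the retained ones, and give the deleted ones the constant score $3$. Now swap pairs at random. The resulting $S,S'$ are again independent samples from $\mathcal D^m$.

Take $\alpha=\min\{1/4,\sqrt{K'/(m\tau)}\}$. By Lemma 2, except with probability $\eta$, inequality (3) holds with $\mathbb E_{S'}$ in place of $\mathbb E_{\mathcal D}$ and $\eta$ in place of $\delta$. For the posterior attached to $w$ we have $q\le\hat L_\gamma(w)$ and $V\le C\tau$, and the error rate of $w$ on $S'$ is at most $p+2r/m$. So, except with probability $3\eta$, (4) holds with the error rate on $S'$ in place of $L(w)$.

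A median of a $\mathrm{Binomial}(m,p)$ variable is at least $\lfloor mp\rfloor$ (Kaas and Buhrman, 1980). Any $w$ chosen from $S$ therefore has error rate at least $L(w)-1/m$ on $S'$ with conditional probability at least $1/2$. Increasing $C$ and applying this to a $w$ that violates (4) proves the claim.

*Step 2: all parameters.* For integers $j\ge0$ and $t\ge1$, let $\tau=2^{-j}$ and $\eta=\delta2^{-j-t}/14$. Call $\gamma$ *typical* for $(j,t)$ if the hypothesis of Step 1 holds.

As $\gamma$ ranges over atypical values, the events $\mathcal A$ are nested and each has probability below $\eta$. Their union has probability at most $\eta$. As $\gamma$ ranges over typical values, the events on which (4) fails are nested, because $\hat L_\gamma$ is monotone in $\gamma$. Their union has probability at most $6\eta$. Summing over $j,t$, all these events are avoided with probability at least $1-\delta$.

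Given $\gamma$ and $\tau$, round $\tau$ up to the nearest $2^{-j}$ and take $t=\lfloor\Delta(\hat\Sigma;\gamma,2^{-j})\rfloor+1$. Then $S\in\mathcal A$, so $\gamma$ must be typical, and (4) holds with $K'\le CK$.

For the population version take $t=\lfloor2\Delta(\Sigma;\gamma,2^{-j})\rfloor+1$. Concavity and Markov's inequality give $\mathbb P(\mathcal A)\ge1/2$, so $\gamma$ is again typical. ∎

**Comparison with existing bounds.** Write $k=R^2/\gamma^2$. Always $\Delta\le k\log(e/\tau)$. For $1\le k\le m$, choosing $\tau=\max\{\hat L_\gamma,k/m\}$ gives
$$L\le\hat L_\gamma+C\left(\sqrt{\hat L_\gamma\,\frac{k\log(e/\hat L_\gamma)+\log(e/\delta)}m}+\frac{k\log(em/k)+\log(e/\delta)}m\right),$$
which is the theorem of Larsen and Schalburg (2025a). Spectral decay makes $\Delta$ much smaller:

| Eigenvalues | Order of the upper bound on $\Delta$ | At constant $\tau$ |
|---|---|---|
| arbitrary | $k\log(e/\tau)$ | $k$ |
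| $\lambda_i\le R^2i^{-a}$, fixed $a>1$ | $k\log(1+k^{1/a-1}\tau^{-1/a})$ | $k^{1/a}$ |
| $\lambda_i\le R^22^{-i}$ | $\log(e/\tau)\log(ek/\tau)$ | $\log(ek)$ |

Further consequences hold with $R=\infty$.

- Since $\Delta(A;\gamma,1)\le\operatorname{tr}A/\gamma^2$, we recover the trace rate of Bartlett and Mendelson (2002).
- Since $\Delta\le\operatorname{rank}(A)\log(e/\tau)$, letting $\gamma\to0$ recovers the relative VC rate of Li et al. (2001) for halfspaces.
- Sabato et al. (2013) bound the gap by $\sqrt{k_\gamma/m}$ times logarithms of $m$, where $k_\gamma=\min\{j:\sum_{i>j}\lambda_i\le\gamma^2j\}$. Since $\Delta(\Sigma;\gamma,1)\le2k_\gamma$, we remove those logarithms. We also obtain fast rates and an empirical version.

Gram eigenvalues entered margin bounds through covering numbers in Schölkopf et al. (1999). Effective dimensions and related quantities govern excess risk under convex losses (Zhang, 2002; Bartlett et al., 2005). Log-determinants appear in Seeger's (2002) bounds for randomised Gaussian process classifiers. The log-free bound of Hanneke and Kontorovich (2026) concerns only the hard-margin SVM solution, and is not comparable with a bound over all $w$.

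**Optimality.** Let $\Lambda=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ be positive and trace-class on $\ell_2$. Define the worst-case gap at error level $\tau$ by
$$\mathcal G=\sup_{\mathcal D:\ \Sigma\preceq\Lambda,\ \|x\|\le R}\ \mathbb E\sup_{\|w\|\le1,\ L(w)\le\tau}\big(L(w)-\hat L_\gamma(w)\big)_+,$$
where an empty supremum is zero.

**Theorem 3.** *Suppose $\lambda_3\ge32\gamma^2$. For all $m\ge1$ and $\tau\in(0,1/2]$,*
$$\mathcal G\asymp\min\Big\{\tau,\sqrt{\tau\,\Delta(\Lambda;\gamma,\tau)/m}\Big\}$$
*in each of the following cases.*

*(a) $R=\infty$ and $\Lambda$ is arbitrary. The constants are universal, and*
$$\Delta(\Lambda;\gamma,\tau)\asymp\sum_i\log\Big(1+\frac{\min\{\lambda_i/\gamma^2,1\}}\tau\Big).$$

*(b) $R<\infty$ and $\lambda_i=R^2i^{-a}/\zeta(a)$ with $a>1$. The constants depend only on $a$.*

The proof is in Appendix B.

## 4 PARTIAL DERANDOMISATION

Biggs and Guedj also allow some parameters, such as those of a feature map, to remain random. Let scores $g_{\omega,\theta}$ have a retained parameter $\omega\sim Q$ and an averaged parameter $\theta\sim P_\omega$. Fix priors $Q_0$ and $P_0$, and predict with $f_\omega=\mathbb E_{\theta\sim P_\omega}g_{\omega,\theta}$.

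**Theorem 4.** *Both parts of Theorem 1 hold simultaneously for all $(Q,(P_\omega))$, with $L,\hat L_\gamma,V$ averaged over $\omega\sim Q$ and with divergence $\mathrm{KL}(Q,Q_0)+\mathbb E_Q\mathrm{KL}(P_\omega,P_0)$.*

*Proof.* For each $\omega$, the variable $\bar W_\omega$ from the proof of Theorem 1 satisfies $\mathbb Ee^{\bar W_\omega}\le1$. Integrate over $Q_0$, then apply Markov's and the Donsker–Varadhan inequalities. With probability at least $1-\delta$, every $Q$ satisfies $\mathbb E_Q\bar W_\omega\le\mathrm{KL}(Q,Q_0)+\log(1/\delta)$. This yields the averaged form of (3), and the rest of the proof is unchanged. ∎

For example, take linear prediction on learned random features in $\mathbb R^d$ of norm at most $R$. Fix $\tau\in(0,1]$ and $t=36(R/\gamma)^2\log(2e/\tau)$, and use $P_0=\mathcal N(0,I/t)$ and $P_\omega=\mathcal N(w,I/t)$. Lemma 3 gives $V\le\tau$, and the divergence is at most
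$$\mathrm{KL}(Q,Q_0)+18(R/\gamma)^2\log(2e/\tau).$$
For predictors with $\hat L_\gamma\le\tau$, this replaces the factor $\log m$ in Theorem 4 of Biggs and Guedj by $\log(2e/\tau)$.

## 5 CONCLUSION

Derandomisation through margins needs only an averaged, truncated second moment of the proxy. This allows proxies shaped by the data, and it determines the order of the uniform margin gap of linear predictors under a covariance constraint.

Two limitations remain. The constant in Theorem 2 is universal but unoptimised, so the explicit bound of Biggs and Guedj may be numerically smaller at moderate sample sizes. Also, when both a finite radius and a spectrum are prescribed, we have proved optimality only for polynomial decay.

## A PROOF OF LEMMA 4

We add Gaussian noise in the directions of small variance and encode the other directions by nets. This split, and the use of pseudo-dimension after clipping, follow Sabato et al. (2013). We make the encoding unbiased by the randomised telescoping of Rhee and Glynn (2015).

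Rescale so that $\gamma=1$, put $k=R^2\in(0,\infty]$, and work in the span of the $x_i$.

**Splitting the spectrum.** Let $H$ be spanned by the eigenvectors of $A$ with eigenvalue above $1$. Let $h=\dim H$, and let $B$ be the restriction of $A$ to $H^\perp$. Both $h$ and $\operatorname{tr}B$ are at most $\operatorname{tr}A\le2k$. Both are also at most $(1+e)d_A(r)$ for every $r\le e$. Integrating,
$$h\log(e/\tau)\le4t,\qquad\operatorname{tr}B\le4t.\tag{5}$$
Let $\rho$ be the least $r\in[\tau,e]$ with $d_A(r)\le k$, or $e$ if there is none. Splitting the integral defining $\Delta$ at $\rho$ gives
$$\rho e^{-t/k}\le\tau,\qquad d_B(\rho)\le\log\det(I+B/\rho)=\int_\rho^\infty d_B(r)\frac{dr}r\le t+\frac{\operatorname{tr}B}e\le3t.\tag{6}$$
If $k=\infty$ then $\rho=\tau$, and we read $t/k$ as $0$.

**The Gaussian part.** Write $w=w_H+w_\perp$. On $H^\perp$, take the prior $\mathcal N(0,I/(81t))$ and the posterior
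$$\theta\sim\mathcal N\big(w_\perp,\,(I+B/\rho)^{-1}/(81t)\big).$$
By (6), their divergence is at most $\frac12(81t+3t)=42t$. The posterior variances $\sigma_i^2$ of $\langle\theta,x_i\rangle$ do not depend on $w$, and satisfy
$$\sigma_i^2\le\frac k{81t},\qquad\frac1m\sum_i\sigma_i^2=\frac{\rho\,d_B(\rho)}{81t}\le\frac\rho{27}.\tag{7}$$

**Clipping.** Let $\chi_i$ be the projection of $\mathbb R$ onto $[-b_i,b_i]$, where $b_i=1+\sigma_i$. Define
$$G_i=\chi_i\big(\langle w_H+\theta,x_i\rangle-\tfrac12\big).$$
Then $\mathbb EG_i=\Psi_i(\langle w,x_i\rangle-\frac12)$, where $\Psi_i(a)=\mathbb E\chi_i(a+\sigma_iZ)$ and $Z$ is standard normal. The function $\Psi_i$ is odd and non-decreasing. On $[-\frac12,\frac12]$ its slope is at least $\mathbb P\{|Z|\le1\}\ge\frac23$, so $\Psi_i(\frac12)\ge\frac13$. Hence the score $\frac92(G_i+\frac13)$ has property 1.

Clipping is 1-Lipschitz, so this score has no more dispersion than $\frac92\langle\theta,x_i\rangle$. By Lemma 3, (7) and (6), its dispersions $v(i)$ satisfy
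$$\frac1m\sum_iv(i)\le\frac{162}m\sum_i\sigma_i^2\,e^{-t/k}\le6\tau.\tag{8}$$

**Encoding $w_H$.** On $\mathbb R^n$ use the norm $\|a\|_m^2=\frac1m\sum_ia_i^2$. By (7), $\|b\|_m^2\le5$. Given $\theta$, the vector $G$ belongs to the set
$$T_\theta=\big\{\big(\chi_i(\langle u+\theta,x_i\rangle-\tfrac12)\big)_i:u\in H\big\},$$
which does not depend on $w$. It has pseudo-dimension at most $h$, because coordinatewise monotone maps do not increase pseudo-dimension.

Haussler (1995, Corollary 3) bounds the $\eta$-packing number of a $[0,1]$-valued class of pseudo-dimension $h$, in $L_1$ of any probability measure, by $e(h+1)(2e/\eta)^h$. Apply this to the vectors $((1+a_i/b_i)/2)_i$, $a\in T_\theta$, with weights proportional to $b_i^2$. An $L_1$ distance of at most $\eta$ then implies a squared $\|\cdot\|_m$ distance of at most $20\eta$ in $T_\theta$. By (5), for each $j\ge0$ the set $T_\theta$ has a net $\mathcal T_j$ of squared radius $\tau4^{-j}$ with $\log|\mathcal T_j|\le C(1+j)t$.

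Let $G^{(j)}$ be a point of $\mathcal T_j$ nearest to $G$. Draw $J\ge1$ independently with $\mathbb P\{J=j\}=2^{-j}$, and set
$$\tilde G=G^{(0)}+2^J\big(G^{(J)}-G^{(J-1)}\big).$$
Telescoping gives $\mathbb E_J\tilde G=G$, and
$$\mathbb E_J\|\tilde G-G\|_m^2\le\sum_{j\ge1}2^j\|G^{(j)}-G^{(j-1)}\|_m^2\le16\tau.\tag{9}$$

Our posterior score is $\frac92(\tilde G+\frac13)$. Its mean is unchanged, so property 1 holds. Property 3 follows from (8), (9) and
$$(|a+a'+a''|-1)_+^2\le3(|a|-1)_+^2+3a'^2+3a''^2.$$
The prior draws $\theta$ from its Gaussian prior and $J$ as above. It then draws the three net points uniformly from $\mathcal T_0,\mathcal T_J,\mathcal T_{J-1}$. By the chain rule,
$$\mathrm{KL}(P,P_0)\le42t+Ct\,\mathbb E(1+J)\le Ct,$$
which is property 2. ∎

## B PROOF OF THEOREM 3

Rescale so that $\gamma=1$, and write $k=R^2$ and $\Delta=\Delta(\Lambda;1,\tau)$.

**Upper bound.** The assumption on $\lambda_3$ gives $\Delta\ge\log(e/\tau)$. If $L(w)\le\tau$ and the gap is positive, then $\hat L_1(w)\le\tau$. Integrating the population form of Theorem 2 over $\delta$ gives $\mathcal G\le C(\sqrt{\tau\Delta/m}+\Delta/m)$. Together with $\mathcal G\le\tau$, this is the upper bound.

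In the constructions below all labels are $+1$, and any unassigned mass is placed at $4e_1$. As in Grønlund et al. (2020), the predictor errs on atoms that the sample under-represents.

### B.1 Under-represented atoms

**Lemma 5.** *If an atom has mass $p\le1/2$ and sample count $N$, then $\mathbb E(mp-N)_+\ge c\min\{mp,\sqrt{mp}\}$. For $n\ge2$ atoms of mass $p$ with counts $N_v$,*
$$\mathbb E\big(mp-\min_vN_v\big)_+\ge c\min\{mp,\sqrt{mp\log n}\}.$$

*Proof.* If $mp\le1$, then $\mathbb P\{N=0\}\ge1/4$. Otherwise $X=mp-N$ has $\mathbb EX^2\ge mp/2$ and $\mathbb EX^4\le4(mp)^2$. Hölder's inequality then gives $2\mathbb EX_+=\mathbb E|X|\ge c\sqrt{mp}$. This proves the first claim, and also the second when $\min\{mp,\log n\}\le27$.

In the remaining case let $\varepsilon=\min\{1/2,\sqrt{\log n/(9mp)}\}$. For $p,\varepsilon\le1/2$ and $\varepsilon^2mp\ge3$, the reverse Chernoff bound of Klein and Young (2015) states that
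$$\mathbb P\{N\le(1-\varepsilon)mp\}\ge e^{-9\varepsilon^2mp}.$$
Here the right side is at least $1/n$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So all $n$ counts exceed $(1-\varepsilon)mp$ with probability at most $(1-1/n)^n\le1/e$. ∎

Put $\tau'=\tau/1024$. Consider finitely many blocks of $n_j\ge2$ atoms, and let $D=\sum_j\log n_j$ and $q_j=(\log n_j)/D$. Give each atom of block $j$ mass $\tau'q_j$.

Call the blocks *selectable* if, for every choice of at most one atom per block, some $\|w\|\le1$ has score $0$ on the chosen atoms and at least $2$ on the rest of the support. Such a $w$ has $L(w)\le\tau'$. In each block, choose the least frequent atom if it is under-represented. For an admissible distribution with selectable blocks, Lemma 5 gives
$$\mathcal G\ge c\sum_j\min\Big\{\tau'q_j,\sqrt{\tau'q_j\log n_j/m}\Big\}\ge c\min\big\{\tau,\sqrt{\tau D/m}\big\}.\tag{10}$$

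### B.2 Arbitrary spectra

**Large eigenvalues.** Let $\mu_j=\min\{\lambda_{2j+1},1\}$. For each $j\ge1$ with $\mu_j\ge\tau$, form a block of size $n_j=3+\lfloor(\mu_j/\tau)^{1/5}\rfloor$. Then
$$1+\mu_j/\tau\le n_j^5\le\mu_j/\tau'.$$
Let $u_{j,v}$ be the vertices of a regular $n_j$-gon on the unit circle of $\operatorname{span}(e_{2j},e_{2j+1})$. The atoms are
$$x_{j,v}=n_j^2\big(e_1-u_{j,v}/\sqrt{q_j}\big).$$
Their total mass is $\sum_j\tau'q_jn_j\le1$. The operator $\Sigma$ is diagonal. Its first entry is at most $16+\sum_j\tau'q_jn_j^5\le17$, and its entries in plane $j$ are $\tau'n_j^5/2\le\mu_j$. Thus $\Sigma\preceq\Lambda$.

Given chosen vertices $v_j$, take $w=\frac12(e_1+\sum_j\sqrt{q_j}\,u_{j,v_j})$, summing over the blocks in which a choice was made. Then $\|w\|\le1$. In such a block the score is $\frac12n_j^2(1-\langle u_{j,v},u_{j,v_j}\rangle)$. This is $0$ at $v_j$ and at least $n_j^2\sin^2(\pi/n_j)\ge4$ elsewhere. All other scores are at least $2$. Hence (10) applies.

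**Small eigenvalues.** Let $C_0\ge1$ be a large universal constant. For $i\ge2$ with $\lambda_i>0$, put $\nu_i=\vartheta\min\{\lambda_i,\tau\}/C_0$. Here $\vartheta\in(0,1]$ is the largest value for which $T=\sum_i\nu_i\le m\tau^2$. Let $\beta=\sqrt{T/m}\le\tau$. Place mass
$$p_i=\nu_i\max\{\nu_i,\beta\}/T\qquad\text{at}\qquad x_i=\sqrt{C_0\nu_i/p_i}\;e_i.$$
Then $\sum_ip_i\le\tau$ and $\Sigma\preceq\Lambda$. Checking the cases $\nu_i\ge\beta$ and $\nu_i<\beta$ separately gives
$$\min\{p_i,\sqrt{p_i/m}\}=\beta\nu_i/T,\qquad\max\{\nu_i,\beta\}\min\{1,mp_i\}=\nu_i.\tag{11}$$

With $N_i$ the count of $x_i$, take
$$w=\tfrac12e_1+2\sum_{i:N_i>mp_i}x_i/\|x_i\|^2.$$
It has $L(w)\le\tau$, and its gap is $Z=\sum_i(p_i-N_i/m)_+$. By Lemma 5 and the first identity in (11), $\mathbb EZ\ge c\beta$, with $c$ independent of $C_0$. Minkowski's inequality and the same identity give $(\mathbb EZ^2)^{1/2}\le\beta$.

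Since $\mathbb P\{N_i>mp_i\}\le\min\{1,mp_i\}$, the second identity gives $\mathbb E(\|w\|^2-\frac14)\le4/C_0$. Hence $\mathbb P\{\|w\|>1\}\le6/C_0$. By Cauchy–Schwarz, $\mathbb EZ\mathbf 1\{\|w\|\le1\}\ge(c-\sqrt{6/C_0})\beta$. Fixing $C_0$ large enough yields
$$\mathcal G\ge c\min\Big\{\tau,\sqrt{\textstyle\sum_{i\ge2}\min\{\lambda_i,\tau\}/m}\Big\}.\tag{12}$$

**Combining the two.** When $R=\infty$, the eigenvalue $\lambda_i$ contributes $\log\frac{1+\lambda_i/\tau}{1+\lambda_i/e}$ to $\Delta$. This lies between $l_i/3$ and $2l_i$, where $l_i=\log(1+\min\{\lambda_i,1\}/\tau)$, which proves the formula in (a).

If $\lambda_i\ge\tau$, then $l_i\le5\log n_j$ for $j=\max\{1,\lfloor(i-1)/2\rfloor\}$, and each $j$ is used at most four times. If $\lambda_i<\tau$, then $l_i\le\lambda_i/\tau$. Therefore
$$\Delta\le40D+\frac2\tau\sum_{i\ge2}\min\{\lambda_i,\tau\}.$$
The larger of (10) and (12) proves (a).

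### B.3 Polynomial spectra with bounded data

Let $N=\#\{i\ge2:\lambda_i\ge\tau\}$. Then $2\le N\le k/\tau$, $k\ge32$, and $N\ge\frac12(\lambda_1/\tau)^{1/a}$. Comparing a sum with an integral gives $d_\Lambda(r)\le C_aN(\tau/r)^{1/a}$, where $C_a$ depends only on $a$. Integrating in $r$,
$$\Delta\le C_a'\,k\log(1+N/k).\tag{13}$$

Take $s=\lfloor\min\{k/32,N/2\}\rfloor$ blocks, each of size $n=\lfloor N/s\rfloor\ge2$. Choose distinct basis vectors $e_{j,v}$ among $e_2,\dots,e_{N+1}$, and use the atoms
$$x_{j,v}=4e_1-4\sqrt s\,e_{j,v}.$$
Their squared norm is at most $32s\le k$. Since $n\le\max\{64N/k,4\}\le64/\tau$, their total mass $n\tau'$ is below $1$. Moreover,
$$\Sigma\preceq32\,e_1\otimes e_1+32\tau'\sum_{j,v}e_{j,v}\otimes e_{j,v}\preceq\Lambda.$$
The vectors $w=\frac12(e_1+s^{-1/2}\sum_je_{j,v_j})$ show that the blocks are selectable, with $D=s\log n$.

If $N\le k$, then $s\ge N/64$. If $N>k$, then $s\ge k/64$ and $n\ge1+N/k$. In both cases $D\ge ck\log(1+N/k)$. Inequalities (10) and (13) now prove (b). ∎
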